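# Sharp Step-Size Ratios for Single-Loop Single-Timescale Natural Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-timescale natural actor-critic (NAC) runs three recursions with proportional step sizes: an actor, a linear critic, and a moving average of the Fisher matrix, inverted with damping $\lambda$. The existing stationarity analysis asks the critic and Fisher steps to exceed the actor step by factors of order $\lambda^{-4}$ and $\lambda^{-3}$. We determine, up to constants, how far these ratios can be reduced in the worst case over smooth policy classes, under on-policy sampling and the usual exploration condition. The answer is an explicit gain $\Gamma$, which depends on the two ratios, on $\lambda$, and on the number $d$ of policy parameters. If $\Gamma$ is small, the mean squared gradient, critic error and Fisher error decay as $T^{-1/2}$, up to approximation error. If $\Gamma$ is large, there is a smooth policy class on a fixed three-state MDP on which, with high probability and for all sufficiently small step-size constants, the policy cycles forever. When the two ratios are equal and $\lambda\le1$, their critical value is of order $d\log(1+1/(d\sqrt\lambda))$.

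## 1 Introduction

Natural actor-critic methods multiply an estimated policy gradient by the inverse of an estimated Fisher matrix. With one sample per iteration, both estimates must rely on data from earlier policies. The step sizes decide how old those data are.

The paper *Finite Sample Analysis for Single-Loop Single-Timescale Natural Actor-Critic Algorithm*, cited below as [FSA], studies critic, actor and Fisher steps $c_1/\sqrt t$, $c_2/\sqrt t$ and $c_3/\sqrt t$. Its Theorem 1 bounds the three errors jointly by a small-gain argument. That argument closes when the ratios
$$\kappa=c_1/c_2,\qquad z=c_3/c_2$$
satisfy $\kappa\gtrsim\lambda^{-4}$ and $z\gtrsim\lambda^{-3}$ (its Appendix A.5). The update resembles a natural gradient only for small $\lambda$, so these conditions force a very large separation between the three step sizes.

It is unclear at first why $z$ should matter at all. Any positive definite matrix turns the true gradient into an ascent direction, so an inaccurate Fisher matrix does no harm when the critic is exact. We show that it can do harm when the critic is learned. A Fisher estimate that is too small lets the actor make a fast excursion which the critic cannot follow. Such excursions can repeat forever, and we identify the step-size ratios at which this becomes possible.

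### 1.1 Contribution

Define
$$\Gamma=\min\left\{\frac1{\kappa\lambda},\quad \frac1\kappa+\frac1{\kappa z\lambda},\quad \frac d\kappa+\frac dz\log\Big(1+\frac1{d\kappa\lambda}\Big)\right\}.\tag{1}$$

- Under Assumptions 1–3 below, all three $O(\delta^2+T^{-1/2})$ bounds of [FSA] hold once $\Gamma$ is below a constant independent of $d$ and $\lambda$. Here $\delta$ is the critic's approximation error. In fixed dimension, $\lambda^{-4}$ becomes a constant and $\lambda^{-3}$ becomes $\log(1/\lambda)$.
- For every $(d,\lambda,\kappa,z)$ with $\Gamma$ above an absolute constant, we construct a smooth policy class on which all three bounds fail for small $c_2$. The MDP is fixed, $\delta=0$, and both estimates start at their exact values. In particular, no pair of ratios is safe for all $\lambda$.
- Once $\kappa$ exceeds a constant, making either estimate exact removes the failure. The instability then requires all three recursions.

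These results concern stationarity. We make no claim about global optimality.

## 2 Related Work

Kakade (2001) introduced the natural policy gradient. Bhatnagar et al. (2009) analyzed NAC with a recursive Fisher estimate on two timescales, and Xu et al. (2020) treated a damped mini-batch estimate in a double loop.

For single-timescale actor-critic without a preconditioner, Chen et al. (2021), Olshevsky & Gharesifard (2022) and Chen & Zhao (2022) proved stationarity bounds for suitable step-size ratios. We borrow their use of the smoothness of the critic's target. Kumar et al. (2026) and Hamza & Chen (2026) obtain global guarantees for different, tabular algorithms that store no Fisher matrix. Abdi et al. (2026) analyze a Kalman-filter form of the moving average with mini-batches. To our knowledge, the conditions of [FSA] are the best available for the algorithm studied here, and no necessary condition was known.

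Among negative results, Reddi et al. (2018) showed that a moving-average preconditioner can fail through its correlation with gradient noise. Our failure persists without noise. Y. Chen (2026) found an attracting cycle for Monte Carlo optimistic policy iteration and transferred it to the stochastic iterates, as we do for our example.

| Paper | Regime | Sufficient condition | Order shown necessary |
|---|---|---|---|
| [FSA] | any $d$ | $\kappa\gtrsim\lambda^{-4}$, $z\gtrsim\lambda^{-3}$ | no |
| **This work** | all parameters | $\Gamma\lesssim1$ | yes |
| | fixed $\kappa\gtrsim d$, $\lambda\to0$ | $z\gtrsim d\log(1/\lambda)$ | yes |
| | uniformly in $d$, with $\kappa,z\gtrsim1$ | $\kappa z\gtrsim1/\lambda$ | yes |
| | $\kappa=z$, $\lambda\le1$ | $\kappa\gtrsim d\log(1+\frac1{d\sqrt\lambda})$ | yes |

Table 1: Step-size ratios for stationarity, in the worst case over smooth policy classes.

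Several tools come from elsewhere. Log-determinant potentials are standard in online learning (Hazan et al., 2007). Hard instances that use coordinates in turn appear in Carmon et al. (2020). Our slow passage between excursions follows the classical picture of a saddle-node on a loop.

## 3 Preliminaries

Consider a finite MDP with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, has value $V(\theta)$, action values $Q_\theta$ and score $\psi_\theta=\nabla\log\pi_\theta$. Let
$$\mu_\theta(s,a)=(1-\gamma)\sum_{j\ge0}\gamma^j\Pr(s_j=s,a_j=a),\qquad F(\theta)=\mathbb E_{\mu_\theta}[\psi_\theta\psi_\theta^T].$$
For $J=(1-\gamma)V$, the policy gradient theorem gives $\nabla J=\mathbb E_{\mu_\theta}[Q_\theta\psi_\theta]$. The critic approximates $Q_\theta$ by $\phi^T\omega$, with $\omega$ in a compact convex set $\Omega$.

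**Algorithm 1** (from [FSA]). Fix $\lambda,\kappa,z>0$ and $\beta_t=c_2/\sqrt t$, with $0<zc_2\le1$. Start from $\theta_1$, $\omega_1\in\Omega$ and $F_0\succeq0$. At step $t$:

1. Draw a fresh $(s_t,a_t)\sim\mu_{\theta_t}$, then $s_t'\sim P(\cdot|s_t,a_t)$ and $a_t'\sim\pi_{\theta_t}(\cdot|s_t')$. Let $r_t,\psi_t,\phi_t,\phi_t'$ be the corresponding reward, score and features.
2. Set $F_t=(1-z\beta_t)F_{t-1}+z\beta_t\psi_t\psi_t^T$.
3. Set $\theta_{t+1}=\theta_t+\beta_t(F_t+\lambda I)^{-1}\psi_t\,\phi_t^T\omega_t$.
4. Set $\omega_{t+1}=P_\Omega[\omega_t+\kappa\beta_t(r_t+\gamma\phi_t'^T\omega_t-\phi_t^T\omega_t)\phi_t]$.

**Remark 1.** [FSA] uses one symbol for the stationary distribution and for the measure in the gradient formula. We use the discounted measure, for which that formula holds. We also write the actor step as ascent.

## 4 Main Results

### 4.1 Assumptions

We use the assumptions of [FSA] in the following form. Its mixing assumption is not needed for the upper bound, and it holds in our example.

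**Assumption 1** (Smoothness). The policy is positive and twice continuously differentiable, with $\|\psi_\theta\|\le L_1$ and $\|\nabla^2\log\pi_\theta\|\le L_2$.

**Assumption 2** (Features and exploration). We have $\|\phi\|\le1$. For all $\theta$ and $v$, the matrix $A_\theta=\mathbb E[\phi(\gamma\phi'-\phi)^T]$ satisfies $v^TA_\theta v\le-\frac\sigma2\|v\|^2$, where $\sigma>0$. The set $\Omega$ lies in the ball of radius $B$ and contains every TD fixed point $\omega_\theta=-A_\theta^{-1}\mathbb E[r\phi]$.

**Assumption 3** (Approximation). For all $\theta$, $\mathbb E_{\mu_\theta}|Q_\theta-\phi^T\omega_\theta|\le\delta$.

### 4.2 Finite-time convergence and its limits

Write $\nabla_t=\nabla V(\theta_t)$, $\Delta_t=\omega_t-\omega_{\theta_t}$ and $e_t=F_t-F(\theta_t)$. For even $T$, let $\langle b_t\rangle_T=\frac2T\sum_{t=T/2}^{T-1}b_t$.

**Theorem 1.** *Under Assumptions 1–3 there is $c_*>0$, depending only on $(\gamma,L_1,L_2,\sigma,B)$, such that $\Gamma\le c_*$ implies*
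$$\big\langle\mathbb E[\|\nabla_t\|^2+\|\Delta_t\|^2+\|e_t\|^2]\big\rangle_T=O(\delta^2+T^{-1/2})$$
*from every initialization. As in [FSA], the hidden constant may depend on all parameters except $\delta$ and $T$.*

**Theorem 2.** *There are an absolute constant $C_*$ and an MDP with three states, three actions, $\gamma=1/2$ and a tabular critic, with the following property. For every $(d,\lambda,\kappa,z)$ with $\Gamma\ge C_*$, there is a $C^\infty$ policy class on $\mathbb R^d$ such that:*

1. *Assumptions 1–3 hold with $L_1=1$, $L_2=3$, $\sigma=1/64$, $B=8$ and $\delta=0$.*
2. *Start Algorithm 1 at $\theta_1=0$, $\omega_1=\omega_{\theta_1}$, $F_0=F(\theta_1)$. With probability tending to one as $c_2\to0$ with $\kappa,z$ fixed,*
$$\liminf_{T\to\infty}\min\big\{\langle\|\nabla_t\|^2\rangle_T,\langle\|\Delta_t\|^2\rangle_T,\langle\|e_t\|^2\rangle_T\big\}\ge c,$$
$$\liminf_{T\to\infty}\big\langle\max_\theta V(\theta)-V(\theta_t)\big\rangle_T\ge\tfrac1{40}.$$

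*Here $c>0$ depends on $(d,\lambda,\kappa,z)$ but not on $c_2$.*

**Corollary 1.** *Let $\kappa=z$, $\lambda\le1$ and $\kappa_*=d\log(1+1/(d\sqrt\lambda))$. For $b\ge2$, the condition $\kappa\ge b\kappa_*$ implies $\Gamma\le4/b$, and $\kappa\le\kappa_*/b$ implies $\Gamma\ge b$.*

**Proposition 1.** *Under Assumptions 1–3, the gradient bound of Theorem 1 holds for all ratios if the actor uses $\omega_{\theta_t}$ in place of $\omega_t$. It also holds if the actor uses $F(\theta_t)$ in place of $F_t$, provided $\kappa$ exceeds a constant depending only on $(\gamma,\sigma,B)$.*

## 5 Proof Sketch

Full proofs are in Appendices A and B. Put $\bar g=\mathbb E_{\mu_\theta}[\psi_\theta\phi^T\omega]$, $\Delta=\omega-\omega_\theta$, $H_\Lambda=(F+\Lambda I)^{-1}$ and $H=H_\lambda$. In the time $\sum\beta_t$, the mean dynamics without projection are
$$\dot\theta=H\bar g,\qquad\dot\omega=\kappa A_\theta\Delta,\qquad\dot F=z(F(\theta)-F).\tag{2}$$

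### 5.1 Analysis of the critic update

Let $U_\theta$ have columns $\sqrt{\mu_\theta(s,a)}\,\psi_\theta(s,a)$, so that $F(\theta)=U_\theta U_\theta^T$. The motion of the critic's target is controlled by the Fisher length of the actor's step.

**Lemma 1.** *There are $L_\omega$, depending only on $(\gamma,\sigma,B)$, and $L_U$, depending only on $(\gamma,L_1,L_2)$, such that*
$$\|D\omega_\theta[v]\|\le L_\omega\|U_\theta^Tv\|,\qquad\|U_\theta-U_{\theta'}\|\le L_U\|\theta-\theta'\|.$$

### 5.2 Analysis of the Fisher information estimator

The relevant measure of Fisher error is the amplification $y_\Lambda=\|U_\theta^TH_\Lambda U_\theta\|$, in operator norm. It is at most one if $F=F(\theta)$, and in general at most $L_1^2/\Lambda$. A large amplification makes $F$ grow quickly, which in turn reduces the amplification.

**Lemma 2.** *Let $\bar y\ge1$, $\chi=2L_UB/(z\lambda)$ and $\Lambda=\lambda\max\{1,(2+\chi)/\bar y\}^3$. For some $C,c>0$ independent of $t$,*
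$$\Pr\big(y_\Lambda(\theta_t,F_{t-1})>4\bar y\big)\le Ce^{-c\sqrt t}.$$

### 5.3 Analysis of the interconnected system

The remaining amplification $y_\lambda-y_\Lambda$ is charged to the potential
$$\Phi(F)=\log\det(I+F/\lambda)-\log\det(I+F/\Lambda)\in[0,d\log(\Lambda/\lambda)].$$
With $C_0=1+16L_\omega^2$, define
$$\mathcal L=-J(\theta)+\big(2-C_0\Phi(F)/z\big)\|\Delta\|^2.$$
Write $\|v\|_H^2=v^THv$. Let $d_\Lambda=d$ if $\Lambda>\lambda$, and $d_\Lambda=0$ if $\Lambda=\lambda$.

**Lemma 3.** *If $\Lambda\ge\lambda$ and $C_0d\log(\Lambda/\lambda)\le z$, then along (2),*
$$\dot{\mathcal L}\le-\tfrac12\|\nabla J\|_H^2-\tfrac14\|\bar g\|_H^2-(\kappa\sigma-C_0y_\Lambda-C_0d_\Lambda)\|\Delta\|^2+L_1^2\delta^2/\lambda.$$

Each term of (1) gives a way to make the bracket positive.

### 5.4 The cycling example

The agent plays rock-paper-scissors against its own previous move, and the available policies form a circle. If the critic is frozen at the action values of one particular policy, it pushes the actor forward around the whole circle.

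We parametrize the circle so that the actor waits near that policy while its Fisher estimate decays. The score then becomes large and turns through the coordinate directions. When $\Gamma$ is large, the actor completes a lap before the critic has moved appreciably. The next wait erases accumulated perturbations, so the motion survives sampling noise.

## 6 Conclusion

For smooth policy classes, the gain (1) determines up to constants which step-size ratios guarantee stationarity of Algorithm 1. In fixed dimension, the cost of small damping is logarithmic. A guarantee uniform in the dimension must pay a polynomial cost, of order $\lambda^{-1/2}$ for equal ratios.

**Future Work.** Our hard policy class is built for the given parameters, and particular classes such as softmax may allow smaller ratios. We have not optimized the dependence on $\lambda$ inside the $O(\cdot)$ of Theorem 1, nor treated Markovian sampling.

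# A Proof of the Convergence Results

Throughout both appendices, $K=1/(\kappa\lambda)$.

## A.1 Reformulating the updates

The matrices $F_t$ are bounded and positive semidefinite, and
$$(F_t+\lambda I)^{-1}=(F_{t-1}+\lambda I)^{-1}+O(\beta_t).$$
Before projection, the increment of $(\theta_t,\omega_t,F_{t-1})$ therefore has three parts: $\beta_t$ times the field (2), $\beta_t$ times a bounded martingale difference, and a remainder $O(\beta_t^2)$. We use the following standard estimate (see Benaïm, 1999).

**Lemma 4** (Tracking). *Let $\xi_{j+1}=\xi_j+\beta_j(Y(\xi_j,\iota_j)+M_j)+O(\beta_j^2)$. Suppose $Y$ is bounded and uniformly Lipschitz in $\xi$, the inputs $\iota_j$ are predictable, and the $M_j$ are bounded martingale differences. Fix a duration $\tau$ and a tolerance $\eta>0$. With conditional probability at least $1-Ce^{-c/\beta_t}$, the iterates from index $t$ stay for time $\tau$ within $\eta$ of the solution of $\dot\xi=Y(\xi,\iota)$ started at $\xi_t$, with piecewise constant input. The constants do not depend on $t$ or $c_2$.*

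*Proof.* On this block, $\sum\beta_j^2\le\beta_t(\tau+\beta_t)$. The maximal Azuma–Hoeffding inequality bounds all partial sums of $\beta_jM_j$ by any fixed positive number, with the stated probability. The remainders and discretization errors sum to $O(\beta_t)$, so Gronwall's inequality applies. Increasing $C$ covers the case in which $\beta_t$ is not small. ∎

## A.2 Proof of Lemma 1

Draw $n$ with $\Pr(n=j)=(1-\gamma)\gamma^j$, and run the policy from $\rho$ through time $n+1$. The last two state-action pairs have the law of the algorithm's sample. The derivative of the trajectory's log-likelihood in direction $v$ is $S=\sum_{i\le n+1}\psi_\theta(s_i,a_i)^Tv$. Its terms are martingale differences, so
$$\mathbb ES^2\le\sum_{i\ge0}\gamma^{i-1}\mathbb E(\psi_\theta(s_i,a_i)^Tv)^2=\frac{\|U_\theta^Tv\|^2}{\gamma(1-\gamma)}.$$

Differentiating the fixed-point equation gives
$$A_\theta D\omega_\theta[v]=-\mathbb E\big[S\phi\,(r+\gamma\phi'^T\omega_\theta-\phi^T\omega_\theta)\big].$$
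Since $\|A_\theta^{-1}\|\le2/\sigma$, we can take $L_\omega=2(1+2B)/(\sigma\sqrt{\gamma(1-\gamma)})$.

The support of $\mu_\theta$ does not depend on $\theta$. On it, $D\log\mu_\theta(s,a)[v]=\mathbb E[S\mid s_n=s,a_n=a]$. The Frobenius norm of $DU_\theta[v]$ is therefore at most $L_2\|v\|+\frac12L_1(\mathbb ES^2)^{1/2}$. Finally, $\|U_\theta^Tv\|\le L_1\|v\|$. ∎

## A.3 Proof of Lemma 2

Consider the equations for $(\theta,F)$ in (2), with an arbitrary input $\omega(\tau)\in\Omega$. We have $\bar g=Uw$ for a vector with $\|w\|\le B$, so $\|\dot\theta\|\le B\sqrt{y_\lambda/\lambda}$. The matrix $Y=U^TH_\Lambda U$ satisfies
$$\dot Y=\dot U^TH_\Lambda U+U^TH_\Lambda\dot U-zY^2+zU^TH_\Lambda FH_\Lambda U.$$
Almost everywhere, $\dot y_\Lambda=v^T\dot Yv$ for a top unit eigenvector $v$. Using Lemma 1, $\|H_\Lambda Uv\|\le\sqrt{y_\Lambda/\Lambda}$ and $H_\Lambda FH_\Lambda\preceq H_\Lambda$, we get
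$$\dot y_\Lambda\le z\Big(\chi\sqrt{\lambda y_\lambda y_\Lambda/\Lambda}+y_\Lambda-y_\Lambda^2\Big).\tag{3}$$

This holds for every $\Lambda\ge\lambda$. At $\Lambda=\lambda$, the right side is at most $-z$ whenever $y_\lambda\ge2+\chi$. Hence $y_\lambda\le2+\chi$ after time $\tau_0=L_1^2/(z\lambda)$.

From then on, for the $\Lambda$ of the lemma, (3) gives
$$\dot y_\Lambda\le z(\bar y^{3/2}y_\Lambda^{1/2}+y_\Lambda-y_\Lambda^2).$$
This is at most $-z$ whenever $y_\Lambda\ge3\bar y$. So $y_\Lambda\le3\bar y$ after time $2\tau_0$.

For large $t$, apply Lemma 4 to $(\theta,F)$ on a block that ends at $t$ and has duration in $[2\tau_0,2\tau_0+1]$. This block starts after $t/2$. Since $y_\Lambda$ is Lipschitz in $(\theta,F)$, the claim follows. ∎

## A.4 Proof of Lemma 3

Assumption 3 gives $\|\bar g-\nabla J\|_H\le\sqrt{y_\lambda}\|\Delta\|+L_1\delta/\sqrt\lambda$. Polarizing $\dot J=\nabla J^TH\bar g$ yields
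$$-\dot J\le-\tfrac12\|\nabla J\|_H^2-\tfrac12\|\bar g\|_H^2+y_\lambda\|\Delta\|^2+L_1^2\delta^2/\lambda.$$

The weight $w=2-C_0\Phi/z$ lies in $[1,2]$. By Lemma 1, the target $\omega_\theta$ moves at speed at most $L_\omega\sqrt{y_\lambda}\|\bar g\|_H$. Thus
$$w\,\tfrac{d}{d\tau}\|\Delta\|^2\le-\kappa\sigma\|\Delta\|^2+16L_\omega^2y_\lambda\|\Delta\|^2+\tfrac14\|\bar g\|_H^2.$$

The matrix $U^T(H_\lambda-H_\Lambda)U$ is positive semidefinite, so its trace is at least $y_\lambda-y_\Lambda$. Also $\operatorname{tr}[(H_\lambda-H_\Lambda)F]\le d_\Lambda$. Therefore
$$\dot w=-C_0\operatorname{tr}[(H_\lambda-H_\Lambda)(UU^T-F)]\le-C_0(y_\lambda-y_\Lambda-d_\Lambda).$$
Multiply this by $\|\Delta\|^2$ and add the previous two displays. The terms in $y_\lambda$ cancel. ∎

## A.5 Proof of Theorem 1

**Choice of $\Lambda$.** Set $\bar y=\kappa\sigma/(16C_0)$ and take $c_*$ small. We distinguish which term of (1) is at most $c_*$.

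- *First term.* Take $\Lambda=\lambda$. Then $y_\Lambda\le L_1^2/\lambda\le4\bar y$ always.
- *Second term.* Then $2+\chi\le\bar y$, so Lemma 2 applies with $\Lambda=\lambda$.
- *Third term.* Then $\bar y\ge4d$ and $z\ge\min\{K,d\}/(2c_*)$. Hence
$$\frac{2+\chi}{\bar y}\le\frac12+\frac{32C_0L_UB}{\sigma}\,\frac Kz\le1+\frac Kd.$$
The $\Lambda$ of Lemma 2 therefore satisfies $C_0d\log(\Lambda/\lambda)\le3C_0c_*z\le z$.

In each case Lemma 3 applies. Its bracket is at least $\kappa\sigma/2$ at step $t$, except with probability $Ce^{-c\sqrt t}$.

**Actor and critic.** The functions $J$, $A_\theta$ and $\mathbb E[r\phi]$ are smooth functions of the policy table on a compact product of simplices. By Assumptions 1 and 2, $J$ and $\omega_\theta$ thus have bounded first and second derivatives. So $\mathcal L$ and its first two derivatives are bounded when $\omega$ and $F\succeq0$ are bounded. Projection cannot increase $\mathcal L$, because $\omega_{\theta_{t+1}}\in\Omega$ and $w>0$.

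Taylor's formula and Section A.1 now give
$$\mathbb E\mathcal L_{t+1}\le\mathbb E\mathcal L_t-c\beta_t\,\mathbb E[\|\nabla_t\|^2+\|\bar g_t\|^2+\|\Delta_t\|^2]+C\beta_t(\delta^2+\beta_t+e^{-c\sqrt t}).$$
Sum over $T/2\le t<T$, where $\beta_t\asymp T^{-1/2}$, to obtain
$$\big\langle\mathbb E[\|\nabla_t\|^2+\|\bar g_t\|^2+\|\Delta_t\|^2]\big\rangle_T=O(\delta^2+T^{-1/2}).\tag{4}$$

**Fisher error.** Write $F_t=\sum_{j=0}^tp_{tj}Z_j$, where $Z_0=F_0$ and $Z_j=\psi_j\psi_j^T$. The weights are deterministic, nonnegative and sum to one. Set $\theta_0=\theta_1$ and
$$N_t=\sum_jp_{tj}(Z_j-F(\theta_j)),\qquad D_t=\sum_jp_{tj}\|\theta_j-\theta_t\|^2.$$
Since $F(\cdot)$ is Lipschitz, $\|e_t\|^2\le2\|N_t\|^2+CD_t$ in Frobenius norm. Orthogonality of martingale differences gives
$$\mathbb E\|N_{t+1}\|^2\le(1-z\beta_{t+1})\mathbb E\|N_t\|^2+C\beta_t^2.$$

The conditional mean $m_t$ of $\theta_{t+1}-\theta_t$ has norm at most $C\beta_t(\|\bar g_t\|+\beta_t)$. Expanding the squares and using Young's inequality,
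$$\begin{aligned}\mathbb ED_{t+1}&\le(1-z\beta_{t+1})\,\mathbb E\big[D_t+2\sqrt{D_t}\|m_t\|+C\beta_t^2\big]\\&\le(1-\tfrac12z\beta_{t+1})\mathbb ED_t+C\beta_t\mathbb E\|\bar g_t\|^2+C\beta_t^2.\end{aligned}$$
Both $\mathbb E\|N_t\|^2$ and $\mathbb ED_t$ are bounded, the latter because $\bar g_t$ is bounded. Summing the two recursions and applying (4) completes the proof. ∎

## A.6 Proofs of Proposition 1 and Corollary 1

With the exact critic, repeat the argument for (4) with $\Delta=0$ and $\mathcal L=-J$. With the exact Fisher matrix, take $\Lambda=\lambda$, so that $\mathcal L$ does not involve $F$. Then $y_\lambda\le1$, and $\kappa\ge2C_0/\sigma$ suffices. This proves the proposition.

For the corollary, put $w=1/(d\sqrt\lambda)$ and note that $\kappa_*\le\lambda^{-1/2}$. If $\kappa\le\kappa_*/b$, the three terms of (1) are at least $b$, $b^2$ and $(d/\kappa)\log(1+w)\ge b$.

Now let $\kappa\ge b\kappa_*$. If $w\le1$, then $\kappa_*\ge\frac12\lambda^{-1/2}$, and the second term is at most $2/b+4/b^2\le4/b$. If $w>1$, then $\kappa\ge d$, and the third term is at most $(d/\kappa)(1+\log(1+w^2))\le4/b$. ∎

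# B Proof of Theorem 2

## B.1 The MDP

States and actions are the three complex cube roots of unity. The next state is the action just taken, and
$$r(s,a)=\tfrac12+\operatorname{Im}(\bar sa)/\sqrt3\in\{0,\tfrac12,1\}.$$
For $x\in\mathbb R$, define the state-independent policy
$$\pi^x(a)=\tfrac13+\tfrac16\operatorname{Re}(\bar ae^{ix}).$$
Its mean action is $m_x=e^{ix}/4$. Take $\rho=\pi^0$ and $\gamma=1/2$. Every reward after the first has mean $1/2$, which gives
$$V^x=1+\frac{\sin x}{16\sqrt3},\qquad Q^x(s,a)=1+\frac{\operatorname{Im}(\bar sa)}{\sqrt3}+\frac{\operatorname{Im}(\bar am_x)}{2\sqrt3}.$$
The sampling distribution is $\mu^x(s,a)=\frac12(\pi^0(s)+\pi^x(s))\pi^x(a)\ge1/36$.

Use the standard basis of $\mathbb R^9$ as features, and let $\Omega$ be the ball of radius 8. The TD fixed point is $Q^x$, so $\delta=0$, and $\|Q^x\|\le6$. The law of $(s',a')$ is at most $\mu^x/\gamma$. By Cauchy–Schwarz,
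$$v^TA^xv\le-(1-\sqrt\gamma)\,\mathbb E_{\mu^x}v^2\le-\|v\|^2/128.$$

Define $g(x,\omega)=\mathbb E_{\mu^x}[\omega(s,a)\,\partial_x\log\pi^x(a)]$ and $g_0=1/(32\sqrt3)$. Substitution gives
$$g(x,Q^{x'})=\frac{\operatorname{Im}[(\bar m_0+\bar m_x-\bar m_{x'})\,im_x]}{2\sqrt3}=g_0\big(1+\cos x-\cos(x-x')\big).\tag{5}$$
In particular, $g(x,Q^0)=g_0$ for every $x$. The scalar Fisher information $\mathcal I(x)=\mathbb E(\partial_x\log\pi^x)^2$ is at most 1, with $\mathcal I(2\pi/3)=1/6$ and $\mathcal I(\pi)=1/10$.

Our policy class will be $\pi_\theta=\pi^{X(\vartheta)}$, where $\vartheta=\sqrt{\kappa\lambda}\,\theta$. Since $|\partial_x\log\pi^x|\le1$ and $|\partial_x^2\log\pi^x|\le2$, Assumption 1 holds with $L_1=1$ and $L_2=3$ if $X$ is smooth and
$$\|\nabla X\|^2\le K,\qquad\operatorname{Lip}(\nabla X)\le K.\tag{6}$$
From now on, measure time by $\sum\kappa\beta_t$ and write $F$ for $F/\lambda$. With $x=X(\vartheta)$ and $p=\nabla X(\vartheta)$, system (2) becomes
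$$\dot\vartheta=g(x,\omega)(I+F)^{-1}p,\qquad\dot\omega=A^x(\omega-Q^x),\qquad\dot F=z\mathcal I(x)pp^T-\frac z\kappa F.\tag{7}$$

By (5), there is an absolute $r_0\in(0,1]$ such that $g_0/2\le g\le1$ whenever $\|\omega-Q^0\|\le r_0$. On that ball $\dot\omega$ is bounded, and
$$\tfrac d{d\tau}\|\omega-Q^0\|\le-\|\omega-Q^0\|/128+C|x|.\tag{8}$$
So there is an absolute $\varepsilon\in(0,1/10]$ with two properties.

- **(C1)** While $|x|\le\varepsilon$, each ball about $Q^0$ with radius in $[r_0/4,r_0]$ is forward invariant for $\omega$.
- **(C2)** Whatever $x$ does, a critic starting within $r_0/4$ of $Q^0$ stays within $r_0/2$ for time $\varepsilon$.

## B.2 Parameters

Put $C_1=32\pi/g_0$. Choose a large absolute constant $R_0\ge e^{C_1}$, and then a large absolute constant $C_*\ge2R_0^2$. Suppose $\Gamma\ge C_*$, so that $K\ge C_*$. Define $n$, $R$ and $N$ as follows.

- *Case (a): $\kappa\le2/C_*$.* Set $n=1$, $R=R_0$ and $N=R^2$.
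- *Case (b): $\kappa>2/C_*$.* Set $n=d$ and $N=(1+z)R^2$. Take $R=R_0$ if $d/\kappa\ge C_*/2$, and $R=\max\{R_0,e^{C_1z/d}\}$ otherwise.

In both cases,
$$\kappa/n\le2/C_*\quad\text{or}\quad z/n\le(\log R)/C_1.\tag{9}$$
For any prescribed absolute exponent $C$, taking $C_*$ large enough also ensures
$$NR^C\le K.\tag{10}$$

This is immediate in case (a). In case (b), the second term of (1) gives $1+z\le3K/C_*$, which settles $R=R_0$. If $R>R_0$, then $z\ge d$, and the third term gives $z\le(2/C_*)d\log(1+K/d)$. Hence $R^{C+2}\le\sqrt{1+K/d}$. Using $\sqrt{1+w}\log(1+w)\le w$, we get $NR^C\le2z\sqrt{1+K/d}\le4K/C_*$.

Below, $\lesssim$ hides a factor $R^C$ with an absolute exponent independent of $C_*$. Set $\nu=R^{-22}/N$.

## B.3 The waiting region

Write $\vartheta=(v,u)\in\mathbb R\times\mathbb R^{d-1}$, and let $\mathbf e_i$ be the coordinate vectors. Let $\Sigma=[-\ell,0]\times\{0\}$, with $\ell$ chosen later. On the convex set $\mathcal K=\{\operatorname{dist}(\vartheta,\Sigma)\le\nu\}$, put
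$$X(v,u)=\frac R{2\nu}\big(v_+^2-(-v-\ell)_+^2-\|u\|^2\big).\tag{11}$$
There $|X|\le R\nu/2\le\varepsilon/2$, $\partial_vX\ge0$ and $\|\nabla X\|=(R/\nu)\operatorname{dist}(\vartheta,\Sigma)$. The gradient is $(R/\nu)$-Lipschitz.

The conditions $u=0$ and $F=f\mathbf e_1\mathbf e_1^T$ are preserved by (7). For $v\ge0$, the resulting system in $(v,f,\omega)$ is the restriction of a smooth system with an equilibrium at $(0,0,Q^0)$. The eigenvalues there are $g_0R/\nu$, $-z/\kappa$ and those of $A^0$.

By the unstable manifold theorem, exactly one orbit with $v>0$ tends to this equilibrium in backward time. By (C1), it reaches $v=\nu$ at a state
$$\xi^\circ=(\nu\mathbf e_1,\ \omega^\circ,\ f^\circ\mathbf e_1\mathbf e_1^T),\qquad\|\omega^\circ-Q^0\|\le r_0/4,$$
which does not depend on $\ell$.

Moreover $f^\circ\le1$. In case (a), $f\le\kappa R^2\le1$. In case (b), $\frac d{d\tau}\log(1+f)\le2z\dot x/g_0$, so $\log(1+f^\circ)\le zR\nu/g_0\le\log2$.

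## B.4 A fast lap

We first prescribe $p$ as a function of time, and afterwards find an $X$ that produces it.

Divide time into slots $[j/N,(j+1)/N]$, $j\ge0$. In slot $j$, set $p=R\mathbf e_{1+(j\bmod n)}$. If $n>1$ and $j\ge1$, modify the first fraction $R^{-8}$ of the slot so that $p$ turns from its previous value along a quarter circle at constant speed. Then $p$ has nonnegative entries, $\|p\|=R$ and $\operatorname{Lip}(p)\le2R^9N$.

Solve (7) from $\xi^\circ$ with this $p$, together with $\dot x=p^T\dot\vartheta$ and $x(0)=R\nu/2$.

**Lemma 5.** *The solution reaches $x=2\pi-R\nu/2$ at a time $\tau_1\in[R^{-2},\varepsilon]$. On $[0,\tau_1]$ we have $\|\omega-Q^0\|\le r_0/2$ and*
$$\|\dot\vartheta\|\le R,\qquad R^{-3}\le\dot x\le R^2,\qquad\sum_{i\in\mathcal J}\dot\vartheta_i\ge R^{-3}\quad\text{whenever }\mathcal J\supseteq\operatorname{supp}p.\tag{12}$$

*Proof.* Work on $[0,\varepsilon]$, where (C2) gives $g_0/2\le g\le1$. Put $m(\tau)=\min\{z\tau,\kappa\}/n$ and $\Psi=2+R^2m$. By (9), $\Psi\le R^3$.

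In case (b), let $W$ consist of an interval of length $w/N$, $w\le1$, repeated with period $n/N$. Bound the two most recent intervals directly and the older ones by an integral. This gives
$$R^2\int_0^\tau ze^{-z(\tau-\tau')/\kappa}\mathbf 1_W(\tau')\,d\tau'\le wR^2\Big(\frac{2z}N+m(\tau)\Big)\le w\Psi.$$
In each period, a coordinate is active in at most two slots and takes part in at most two turns. So $F_{ii}\le1+2\Psi$, and the off-diagonal entries in each column sum to at most $2R^{-8}\Psi\le2R^{-5}$. These bounds also hold in case (a), where the only nonzero entry is $F_{11}\le1$.

The diagonal entries of $I+F$ thus lie in $[1,3\Psi]$, and $\|I+F\|\le4\Psi$. By a Neumann series, $(I+F)^{-1}$ is within $4R^{-5}$ of the inverse of its diagonal part, in the $\ell^1$ operator norm. Hence
$$\sum_{i\in\mathcal J}\dot\vartheta_i\ge\frac{g_0}2\|p\|_1\Big(\frac1{3R^3}-\frac4{R^5}\Big),\qquad\dot x\ge\frac{g_0R^2}{8\Psi}\ge\frac{g_0}{16(R^{-2}+m)}.$$
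These give the lower bounds in (12). The upper bounds follow from $g\le1$ and $F\succeq0$.

It remains to show that $\int_0^\varepsilon(R^{-2}+m)^{-1}d\tau\ge C_1$. Under the first alternative in (9), the integral is at least $\varepsilon R_0^2/2\ge C_1$. Under the second, with $b=(\log R)/C_1\ge1$, it is at least $b^{-1}\log(1+\varepsilon bR^2)\ge C_1$. ∎

## B.5 Realizing the lap by a policy class

Set
$$F_{\max}=1+\max\{\|F(\tau_1)\|,\kappa(R+1)^2\},\qquad\ell=10R+4(1+F_{\max})/g_0,$$
$$\varpi=\vartheta(\tau_1)+(\nu/R)\,p(\tau_1)+\ell\mathbf e_1.$$
On the curve $\mathcal C=\vartheta([0,\tau_1])$, prescribe the value $x(\tau)$ and the gradient $p(\tau)$. On $\mathcal K$, prescribe (11) and its gradient. Extend these data to $E=\bigcup_{j\in\mathbb Z}((\mathcal K\cup\mathcal C)+j\varpi)$ by
$$X(\vartheta+\varpi)=X(\vartheta)+2\pi.\tag{13}$$
Values and gradients agree at both ends of $\mathcal C$. The vector $p(0)$ is an outward normal of $\mathcal K$ at $\vartheta(0)$. The vector $p(\tau_1)$ is an inward normal of $\mathcal K+\varpi$ at $\vartheta(\tau_1)$, since its first entry is nonnegative.

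We use the following dimension-free extension theorem. Suppose data $(h,G)$ on a subset of $\mathbb R^d$ satisfy, for all $q,q'$ in that subset,
$$|h(q')-h(q)-G(q)^T(q'-q)|\le M\|q'-q\|^2,\qquad\|G(q')-G(q)\|\le M\|q'-q\|.\tag{14}$$
Then they are the values and gradients of a $C^1$ function on $\mathbb R^d$ with $5M$-Lipschitz gradient. This follows from Wells (1973), or Theorem 3.4 of Azagra et al. (2017), because (14) implies their hypothesis
$$h(q')\le h(q)+\tfrac12(G(q)+G(q'))^T(q'-q)+\tfrac{M'}4\|q'-q\|^2-\tfrac1{4M'}\|G(q')-G(q)\|^2$$
with $M'=5M$.

**Lemma 6.** *The data on $E$ are well defined and extend to a $C^1$ function $X$ on $\mathbb R^d$ satisfying (6) and (13).*

*Proof.* We first verify (14), with $M\lesssim1/\nu$, on $E_0=\mathcal K\cup\mathcal C\cup(\mathcal K+\varpi)$. It holds within either copy of $\mathcal K$, so we consider the other pairs.

Assign time $0$ to points of $\mathcal K$, time $\tau$ to $\vartheta(\tau)$, and time $\tau_1$ to points of $\mathcal K+\varpi$. Take $q,q'$ with times $\tau\le\tau'$, and put $\Theta=\tau'-\tau$ and $D=\|q'-q\|$.

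Let $\mathcal J$ contain coordinate 1 and all coordinates active during $[\tau,\tau']$, so $|\mathcal J|\le N\Theta+4$. The point $q$ is within $2\nu$ of the ray $\vartheta(\tau)-\mathbb R_+\mathbf e_1$, and $q'$ is within $2\nu$ of the ray $\vartheta(\tau')+\mathbb R_+\mathbf e_1$. Integrating (12) and applying Cauchy–Schwarz gives $R^{-3}\Theta\le\sqrt{N\Theta+4}\,(D+4\nu)$. Therefore
$$\Theta\le NR^6(D+4\nu)^2+2R^3(D+4\nu).\tag{15}$$

*Suppose $D\ge\nu$.* Then $\Theta\lesssim D^2/\nu$. The two values differ by at most $R^2\Theta+2R\nu$, and both gradients have norm at most $R$. This gives (14).

*Suppose $D<\nu$.* Then (15) gives $\Theta\le R^7\nu=R^{-15}/N<\tau_1$. So at least one point is on $\mathcal C$, and $p$ varies by at most $2R^{-6}$ on $[\tau,\tau']$. By (12), $p(\tau_*)^T\dot\vartheta\ge R^{-3}/2$ on this interval, for any $\tau_*$ in it.

Choose $\tau_*=0$ if $q\in\mathcal K$, and $\tau_*=\tau'$ otherwise. Convexity of $\mathcal K$ and the two normal directions give
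$$RD\ge p(\tau_*)^T(q'-q)\ge R^{-3}\Theta/2.$$
Thus $\Theta\lesssim D$. In particular, coinciding points carry the same data.

Join $q$ to $q'$ along $\mathcal C$, with at most one additional segment inside a copy of $\mathcal K$. This path has length at most $D+2R\Theta\lesssim D$. Along it the prescribed gradient varies by $\lesssim D/\nu$, and its line integral is the difference of the two values. This again gives (14).

*Periodic extension.* The curve $\mathcal C$ lies in the ball of radius $R$, while $\ell\ge10R$ and $|\varpi_1-\ell|\le R$. Comparing first coordinates shows that any two points of $E$ at distance below 1 lie in a common translate of $E_0$.

The data $h=X-2\pi v/\varpi_1$ are periodic on $E$, with $|h|\le20$ and gradient norm at most $R+1$. Prescribe value and gradient zero at all points at distance at least $\sqrt\nu$ from $E$. For pairs at distance at least $\sqrt\nu$, boundedness alone gives (14) with $M\lesssim1/\nu$. So (14) holds for all pairs.

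The extension has $\operatorname{Lip}(\nabla h)\lesssim1/\nu$. Every point is within $\sqrt\nu$ of the data, so $\|\nabla h\|^2\lesssim1/\nu$ and $h$ is bounded. Average its translates by $\varpi,\dots,j\varpi$ and let $j\to\infty$ along a subsequence, using Arzelà–Ascoli. The limit is a periodic extension with the same bounds. Add back the linear term. Since $1/\nu\lesssim N$, (10) gives (6). ∎

By uniqueness of solutions, the lap of Lemma 5 is a trajectory of (7) for this $X$.

## B.6 The laps repeat

For small $k\ge0$, let
$$X_k=(1-k)X+2\pi kv/\varpi_1.$$
It also satisfies (6) and (13). Call (7) with this function the *$k$-system*. Let $\mathcal G$ be the compact set of states with $\vartheta\in\mathcal K$, $\|\omega-Q^0\|\le r_0$ and $0\preceq F\preceq F_{\max}I$.

**Lemma 7.** *Let $\mathcal U\subset\mathcal G$ be compact. Suppose the $0$-system started in $\mathcal U$ keeps $\vartheta$ in the interior of $\mathcal K$ forever. For each small $k>0$, the $k$-system started in $\mathcal U$ reaches $\partial\mathcal K$ in uniformly bounded time. As $k\to0$, the exit time tends to infinity and the exit state tends to $\xi^\circ$, uniformly over $\mathcal U$.*

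*Proof.* For small $k$, we have $|X_k|\le\varepsilon$ and $\|\nabla X_k\|\le R+1$ on $\mathcal K$. So the state remains in $\mathcal G$ until exit. There
$$\dot x\ge\frac{g_0\|p\|^2}{2(1+F_{\max})}.\tag{16}$$
Since $\partial_vX_k\ge2\pi k/\varpi_1$, the exit time is bounded for each $k>0$. Continuous dependence and compactness show that it tends to infinity uniformly as $k\to0$.

Take any sequence of such trajectories with $k\to0$, shifted to exit at time 0. A subsequence converges to a solution of the $0$-system that lies in $\mathcal G$ on $(-\infty,0]$ and has $\vartheta(0)\in\partial\mathcal K$. It suffices to show that this solution ends at $\xi^\circ$.

By (16), $\|p\|^2$ is integrable. It is also uniformly continuous, so $p\to0$ and $x\to0$ as $\tau\to-\infty$. Equations (7) and (8), together with boundedness, then give $F\to0$ and $\omega\to Q^0$.

Let $\Pi$ project onto the $u$ coordinates. From $(I+F)^{-1}=I-F(I+F)^{-1}$,
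$$\dot u=-g\frac R\nu u-g\,\Pi F(I+F)^{-1}p,\qquad\Pi\dot F=-\frac z\kappa\Pi F-z\mathcal I\frac R\nu up^T.$$
So $Z=\|u\|^2+\|\Pi F\|_{\rm Frob}^2$ satisfies $\dot Z\le(-c+C\|p\|)Z$ for some $c,C>0$. As $Z$ is bounded and $p\to0$ in backward time, $Z$ vanishes identically.

The solution therefore has $u=0$ and $F=f\mathbf e_1\mathbf e_1^T$, with $v$ nondecreasing. If $v(0)=-\ell-\nu$, then $v$ is constant, contradicting $p\to0$. So $v(0)=\nu$. Since $\dot v\le(R/\nu)v$ for $v>0$, we have $v>0$ throughout, and $v\to0$ in backward time. This is the unique orbit of Section B.3, which ends at $\xi^\circ$. ∎

We apply the lemma to two sets. Translation of a state means translation of its $\vartheta$ component.

*The initial state.* The set $\{(0,Q^0,F):0\preceq F\preceq I\}$ qualifies, because $\vartheta$ stays at 0 in the $0$-system. For small $k$, it contains the initial state of Theorem 2.

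*The end of a lap.* At a time $\tau_2$ slightly after $\tau_1$, the lap is in the interior of $\mathcal K+\varpi$, near its left end. Its critic and Fisher matrix satisfy the bounds $r_0$ and $F_{\max}$ strictly. Let $\mathcal U+\varpi$ be a small compact neighborhood of this state, relative to $F\succeq0$.

To see that $\mathcal U$ qualifies, note that while $v\le0$, (11) and (16) give, in the $0$-system,
$$\frac d{d\tau}\operatorname{dist}(\vartheta,\Sigma)\le-\frac{g_0\|\dot\vartheta\|}{2(1+F_{\max})}.$$
The distance does not increase, and the total path length is at most $2(1+F_{\max})\nu/g_0<\ell/2$. So the trajectory reaches neither $v=0$ nor $\partial\mathcal K$.

Choose a closed ball $\mathcal B$ about $\xi^\circ$, relative to $F\succeq0$, which the time-$\tau_2$ flow maps into $\mathcal U+\varpi$ for all small $k$. Write $\frac14\mathcal B$ for the concentric ball of one quarter the radius. By Lemma 7, we can fix $k>0$ so that:

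- **(R1)** The trajectory from the initial state reaches $\frac14\mathcal B$.
- **(R2)** Every trajectory from $\mathcal B$ reaches $\frac14\mathcal B+\varpi$ at a time in a fixed interval $[\tau_2,\tau_{\max}]$. For at least 99% of that time, $|x-2\pi|\le\varepsilon$.

Each of the three errors is nonzero somewhere on the lap of Lemma 5. At $x=\pi$, the gradient of $V$ is nonzero because $p\ne0$. At the same point $\omega\ne Q^x$, since (5) gives $g(x,Q^x)=-g_0$ while $g(x,\omega)>0$. The Fisher error is a nonzero multiple of $\dot F$. If it vanished throughout the lap, then $\operatorname{tr}F=\kappa R^2\mathcal I(x)$ would be constant, whereas $\mathcal I(2\pi/3)\ne\mathcal I(\pi)$.

Taking $\mathcal B$ and then $k$ small enough in the choices above, we therefore also have:

- **(R3)** On every lap from $\mathcal B$, each error exceeds a fixed positive number on a fixed time interval of positive length.

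Finally, mollify $X_k$. This gives a $C^\infty$ function and preserves (6) and (13). It changes the function and its gradient by an arbitrarily small uniform amount. So (R1)–(R3) persist with $\frac12\mathcal B$ in place of $\frac14\mathcal B$, with $\frac32\varepsilon$ in place of $\varepsilon$, and with smaller constants in (R3). This function defines the policy class, and part 1 of the theorem follows from Section B.1.

## B.7 The stochastic iterates

Apply Lemma 4 to the initial segment and to each lap, restarting the differential equation from the current iterate and stopping at the first violation of the tolerance. Up to that time the projection is inactive for small $c_2$, because $\|Q^0\|+r_0\le7<8$. For a small enough tolerance, a lap that starts in $\mathcal B+j\varpi$ ends in $\mathcal B+(j+1)\varpi$. By (13), the constants do not depend on $j$.

The segments start at distinct indices. The probability that any of them fails is therefore at most
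$$\sum_{t\ge1}Ce^{-c\sqrt t/c_2},$$
which tends to zero as $c_2\to0$.

Suppose none fails. The window $T/2\le t<T$ has duration of order $\sqrt T$, so it consists of complete laps apart from two pieces of bounded duration. Step sizes within it differ by a factor of at most $\sqrt2$. By (R3), each error exceeds a positive constant on a positive fraction of the indices, and neither constant depends on $c_2$. This proves the first inequality of part 2.

By (R2), for large $T$ at least 98% of the indices have $x$ within $2\varepsilon\le1/5$ of $2\pi\mathbb Z$. By (13), the class contains $\pi^x$ for every $x$, so $\max_\theta V=1+1/(16\sqrt3)$. The average value gap is thus at least
$$0.98\cdot\frac{4/5}{16\sqrt3}>\frac1{40}.$$
This completes the proof of Theorem 2. ∎
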